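\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}_{\mathbb{P}}}
\newcommand{\uT}{\underline{\Theta}}
\newcommand{\ut}{\underline{\theta}}
\newcommand{\eps}{\varepsilon}

\title{DoubleGen Revisited: An Elementary Proof of the\\ Doubly Robust Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DoubleGen, a method of Luedtke and Fukumizu, learns to generate counterfactual outcomes by minimizing a debiased empirical risk. Its main guarantee is a finite-sample generalization bound whose bias term is the product of two nuisance errors. The original proof combines nine lemmas with a local maximal inequality and a consequence of Talagrand's inequality. We give a self-contained proof from three short lemmas, in which the only tail bounds taken for granted are Chebyshev's and Hoeffding's. The argument makes one symmetrization and one pass of chaining, with no peeling, contraction principle, or localized function classes. It yields both the informal and the formal version of the theorem, with smaller constants.
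\end{abstract}

\section{Introduction}

A generative model fitted to the outcomes of treated individuals inherits whatever distinguishes them from the untreated. To remove this confounding, \citet{LF}, hereafter LF, propose DoubleGen, which corrects the training loss using an estimated propensity and an estimated outcome model. Their main theorem (Thm.~1, stated formally as Thm.~S1) bounds the generalization error of the resulting estimator. Their guarantees for diffusion models, flow matching, and language models are all deduced from it.

The theorem is delicate in three respects. Its complexity term is the square of a critical radius, with no extra logarithmic factor. A failure probability of $e^{-s}$ costs only a multiple of $s/n$. And its formal version remains valid however inaccurate the outcome model is. LF secure these features with advanced tools from empirical process theory. We show that elementary ones suffice.

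\paragraph{Contributions.} We describe a short route to the generalization bound (Sec.~\ref{sec:approach}) and state the bound (Sec.~\ref{sec:guarantees}). We prove from scratch the deviation inequality it needs (Appx.~\ref{app:deviation}). We then derive an explicit bound and check that it implies LF's formal statement, constants included (Appendices~\ref{app:formal} and~\ref{app:proofs}). Tab.~\ref{tab:compare} compares the two proofs. Labels beginning with `S' always refer to LF.

\begin{table}[tb]\centering\small
\caption{How each step is handled in the two proofs.}\label{tab:compare}
\begin{tabular}{lll}
Step & Original proof & This proof\\\midrule
Bias of the debiased loss & Lem.~S5 & same calculation\\
Its second moment & Lems.~S7, S9, S10 & triangle inequality\\
Its envelope and entropy & Lems.~S11--S13 & two pointwise bounds\\
Expected local suprema & Lems.~S1, S3; cited maximal inequalities & not needed\\
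Tail bound & cited consequence of Talagrand's inequality & Lems.~\ref{lem:chain}, \ref{lem:dev}, proved here
\end{tabular}
\end{table}

\section{Related work and motivation}

Fast rates for empirical risk minimizers are usually proved by one of two strategies: localization or direct symmetrization.

Localization approaches bound the empirical process on balls of each radius, apply a concentration inequality for suprema, and then combine the radii by peeling. LF take this route through the maximal inequality of \citet{vdVW11} and Lem.~3.5.9 of \citet{vdVW23}. General localized analyses of learning with nuisances are given by \citet{FS} and \citet{vdL}.

Direct approaches compare the sample with an independent copy, as in \citet{VC}. Ours is of this kind, and its closest predecessors are \citet{Pan02,Pan03}. The first of these works treats $[0,1]$-valued functions and normalizes deviations using their means. The second proves a chaining bound that adapts to the norm of each function, remarks that chaining can supply tail estimates too, and obtains an inequality involving both the population and the sample variance. Our Lem.~\ref{lem:chain} is a variant of that bound, and the chaining technique is that of \citet{Dudley}. The DoubleGen loss is signed and only its population second moment is controlled, so the sample variance has to be eliminated. \citet{Kohler} obtains ratio inequalities for signed losses by symmetrization, chaining, and peeling; see also \citet[Chap.~19]{GKKW}.

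We eliminate the sample variance by carrying a negative quadratic term through the symmetrization. This idea comes from work on shifted and offset processes \citep{Wegkamp,LRS,ZH}; see also \citet{BGS}. Recently, \citet[Lem.~21]{LHJ} derived a uniform Bernstein inequality from a two-variable inequality and random swaps, much as we do in Lem.~\ref{lem:dev}, and \citet{Portier} gave an elementary relative deviation inequality. Those results concern classes with polynomial covering numbers, whereas LF allow any class with a finite uniform entropy integral.

Related guarantees for counterfactual generation appear in \citet{MF}, \citet{Kim}, and \citet{Guan}. The bound of \citeauthor{Kim} covers general interventions but adds a term of order $\log\log n$ to $s$. \citeauthor{Guan} apply Hoeffding's inequality over a single cover, which gives a fluctuation term of order at least $n^{-1/2}$. We know of no earlier proof of LF's theorem at full strength other than their own.

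\section{Proposed approach}\label{sec:approach}

We keep LF's setting. The data are $n\ge2$ independent copies of $Z=(X,A,Y)\sim P$, and the target is the distribution on $\mathcal Y$ given by
\begin{equation}\label{eq:ident}
\PP(\,\cdot\,)=\int P(Y\in\cdot\mid A=a^\star,X=x)\,P_X(dx).
\end{equation}
Let $\alpha_P(x):=1/P(A=a^\star\mid X=x)$. Given a noise distribution $\Pi$, let $\Psi_P$ be the (nonempty) set of maps $\psi$ such that, when $U\sim\Pi$, $\psi(U|x)$ has the law of $Y$ given $(A,X)=(a^\star,x)$ for $P_X$-almost every $x$. The sample is split into folds $\mathcal Z_n^1,\mathcal Z_n^2$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$. Fold $j$ yields an estimate $\alpha_n^j$ of $\alpha_P$ and an estimate $\psi_n^j$ of a member of $\Psi_P$. For a loss $\ell:\Theta\times\mathcal Y\to\mathbb R$ and weights $w^j(z):=1(a=a^\star)\alpha_n^j(x)$, the DoubleGen risk is
\[
R_n(\theta):=\frac1n\sum_{j=1}^2\sum_{z\in\mathcal Z_n^{3-j}}\Big[w^j(z)\,\ell(\theta,y)+\{1-w^j(z)\}\int\ell(\theta,\psi_n^j(u|x))\,\Pi(du)\Big].
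\]

Three observations drive our analysis of its minimizer. First, passing the loss through the map $p\mapsto p-p^2/2$ turns a population variance penalty into a penalty that survives symmetrization. Empirical and population norms therefore never need to be compared. Second, when a vector $t$ is written as a chain of approximations, the $k$-th link has length at most $2^{-k}$ times the sum of $\|t\|$ and a constant, even for $k=0$. One union bound thus handles vectors of all lengths, which removes the need for peeling. Third, an estimator takes only finitely many values as observations are exchanged with their independent copies, a viewpoint we borrow from \citet{SZ}. Every chain is therefore finite, and no supremum over the hypothesis class has to be measurable.

\section{Theoretical guarantees}\label{sec:guarantees}

\subsection{Conditions}

Fix a hypothesis class $\uT\subseteq\Theta$. We retain LF's numbering of the conditions and write $Qf$ for $\int f\,dQ$.
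\begin{enumerate}[label={\bf C\arabic*)},start=3]
\item \emph{Risk minimizer:} some $\theta_\PP\in\Theta$ minimizes $\theta\mapsto\PP\ell(\theta,\cdot)$ over $\Theta$.
\end{enumerate}
Put $f_\theta:=\ell(\theta,\cdot)-\ell(\theta_\PP,\cdot)$. The generalization error is $\G(\theta):=\PP f_\theta\ge0$. Let $N(\rho,Q)$ be the least number of closed $L^2(Q)$-balls of radius $\rho$ that cover $\{f_\theta:\theta\in\uT\}$, and let
\[
J(\delta):=\sup_Q\int_0^\delta\sqrt{1+\log N(\rho,Q)}\,d\rho,\qquad H(\delta):=J(\delta)/\delta\ge1,
\]
where $Q$ ranges over finitely supported probability measures on $\mathcal Y$.
\begin{enumerate}[label={\bf C\arabic*)},start=4]
\item \emph{Bounded loss:} $|f_\theta(y)|\le C_4$ for all $\theta\in\uT$ and $y\in\mathcal Y$.
\item \emph{Curvature:} $\PP f_\theta^2\le C_5\G(\theta)$ for all $\theta\in\uT$.
\item \emph{Entropy:} $J(\delta)$ is finite for some, and hence every, $\delta>0$.
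\item \emph{Mixed-Lipschitz loss:} for a finite, nonnegative function $d_\Psi(\cdot,\Psi_P)$ that vanishes on $\Psi_P$, and for all $\theta\in\uT$, $\psi$, and $\psi_P\in\Psi_P$,
\[
\int\Big\{\int\big[f_\theta(\psi(u|x))-f_\theta(\psi_P(u|x))\big]\Pi(du)\Big\}^2P_X(dx)\le C_7\,\G(\theta)\,d_\Psi^2(\psi,\Psi_P).
\]
\item \emph{Strong positivity:} $\alpha_P$, $\alpha_n^1$, and $\alpha_n^2$ take values in $[1,C_8]$.
\end{enumerate}
LF write C4 with an $L^\infty(\PP)$ norm, but their proof applies it at every observed and imputed outcome (Lem.~S11). We state it as it is used there. Appx.~\ref{app:bounded} shows that the theorem would be false if imputed outcomes could escape the bound.

As usual, the nuisance estimates and $\ell(\theta_n,\cdot)$, for the estimator $\theta_n$ below, are taken to be jointly measurable in the data and their arguments, and the nuisance errors to be random variables. If the estimators use independent random seeds, we condition on these.

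\subsection{Generalization bound for DoubleGen}

\begin{theorem}[LF's generalization bound, informal statement]\label{thm:informal}
Assume C3--C8, that $\theta_n$ minimizes $R_n$ over $\uT$, and that $\max_jd_\Psi(\psi_n^j,\Psi_P)\le\bar d$ almost surely. Let $s>0$, and let $\delta_n>0$ obey $J(\delta_n)\le n^{1/2}\delta_n^2$. With probability (w.p.) at least $1-e^{-s}$,
\[
\G(\theta_n)\lesssim\inf_{\theta\in\uT}\G(\theta)+\delta_n^2+\frac sn+\max_j\|\alpha_n^j-\alpha_P\|_{L^2(P_X)}^2\,d_\Psi^2(\psi_n^j,\Psi_P),
\]
where the hidden constant depends only on $C_4,C_5,C_7,C_8$, and $\bar d$.
\end{theorem}
The last term is zero as soon as each fold gets one of its two nuisances right. Thm.~\ref{thm:formal} in Appx.~\ref{app:formal} makes the constants explicit and drops the bound $\bar d$. It holds at every radius $\delta$, so no fixed-point equation enters its proof. LF's informal and formal statements follow from two particular choices of $\delta$.

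\section{Discussion of implications and extensions}

\paragraph{Approximate minimizers.} The optimality of $\theta_n$ is used in a single line of the proof. If $\theta_n$ minimizes $R_n$ only to within $\gamma$, then that line shows Thm.~\ref{thm:formal} holds with $2\gamma$ added to the bound.

\paragraph{Other debiased losses.} Lem.~\ref{lem:dev} asks only that loss differences at each observation be dominated by an $L^2$ distance between the original losses. This holds whenever the debiased loss integrates the original one against a signed measure of bounded total variation.

\paragraph{Scope.} LF's total variation, Wasserstein, and Kullback--Leibler guarantees invoke Thm.~S1 through its statement, so the present proof can be substituted there. We do not revisit their localized variant (Thm.~S2) or their minimax lower bound, which are separate results.

\appendix
\section*{\LARGE Appendices}

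\section{Chaining and a deviation inequality}\label{app:deviation}

In this appendix C4 and C6 hold, $\delta,s>0$ are fixed, and $\Gamma:=H^2(\delta)+s+1$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^m$ and $\eps$ for a uniform draw from $\{-1,1\}^m$. We use the inequality of \citet{Hoeffding} in the form
\begin{equation}\label{eq:hoeffding}
\Pr\big\{\langle\eps,v\rangle>\|v\|\sqrt{2\lambda}\big\}\le e^{-\lambda}\qquad\text{for all }v\in\mathbb R^m,\ \lambda>0.
\end{equation}

\begin{lemma}[Self-normalized chaining]\label{lem:chain}
Let $\Theta_0\subseteq\uT$ be finite, $Q$ be any probability measure on $\mathcal Y$, and $t:\Theta_0\to\mathbb R^m$ satisfy $\|t(\theta)-t(\theta')\|\le\Lambda\|f_\theta-f_{\theta'}\|_{L^2(Q)}$ for some $\Lambda>0$ and all $\theta,\theta'$. W.p.\ at least $1-e^{-s}$,
\[
\langle\eps,t(\theta)\rangle\le4\sqrt\Gamma\,\big(\|t(\theta)\|+4\Lambda\delta\big)\qquad\text{for all }\theta\in\Theta_0.
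\]
\end{lemma}

\begin{lemma}[Deviation of a data-dependent function]\label{lem:dev}
Let $h_\theta$, $\theta\in\uT$, be $[-1,1]$-valued functions of $z$, and let $c>0$. Suppose that for each $z$ there is a probability measure $Q_z$ on $\mathcal Y$ with
\[
|h_\theta(z)-h_{\theta'}(z)|\le c\,\|f_\theta-f_{\theta'}\|_{L^2(Q_z)}\qquad\text{for all }\theta,\theta'\in\uT.
\]
Let $\hat\theta\in\uT$ be any function of independent draws $Z_1,\ldots,Z_m\sim P$ such that $h:=h_{\hat\theta}$ is jointly measurable in these draws and $z$. W.p.\ at least $1-2e^{-s}$,
\begin{equation}\label{eq:dev}
\sum_{i=1}^m\{Ph-h(Z_i)\}\le2mPh^2+2+r,\qquad\text{where }r:=80\Gamma+64c^2m\delta^2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lem.~\ref{lem:chain}]
Measure distances in $\Theta_0$ by $\|f_\theta-f_{\theta'}\|_{L^2(Q)}$. Let $\delta_k:=2^{-k}\delta$, and let $k$ run from $0$ to an index $\bar k$ at which $2\delta_{\bar k}$ is smaller than every nonzero distance. Choose a maximal set $S_k\subseteq\Theta_0$ whose pairwise distances exceed $2\delta_k$. Every point of $\Theta_0$ is then within $2\delta_k$ of $S_k$.

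The separation of these sets amounts to finitely many strict inequalities for $Q$-means. By the law of large numbers, they all remain true under the empirical measure $Q'$ of some finite sample from $Q$. (LF use this device too, following Problem~2.5.1 of \citealp{vdVW23}.) Hence $|S_k|\le N(\rho,Q')$ for all $\rho\le\delta_k$. Integrating over the disjoint intervals $(\delta_k/2,\delta_k]$ gives
\begin{equation}\label{eq:entropy}
\sum_k2^{-k}\sqrt{1+\log|S_k|}\le2H(\delta).
\end{equation}

Attach to each $\theta\in S_k$ a vector, called its level-$k$ link. At level $0$ the link is $t(\theta)$. At level $k\ge1$ it is $t(\theta)-t(\theta')$, for a fixed parent $\theta'\in S_{k-1}$ within distance $4\delta_k$ of $\theta$. Put $\lambda_k:=1+\log|S_k|+k+s$. By \eqref{eq:hoeffding}, outside an event of probability at most $\sum_ke^{-1-k-s}\le e^{-s}$, every link $v$ of every level $k$ satisfies $\langle\eps,v\rangle\le\|v\|\sqrt{2\lambda_k}$.

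Any $\theta\in\Theta_0$ is at distance zero from a point of $S_{\bar k}$, at which $t$ takes the same value. Following parents from that point writes $t(\theta)=v_0+\cdots+v_{\bar k}$, with $v_k$ a level-$k$ link. For $k\ge1$ we have $\|v_k\|\le4\Lambda\delta2^{-k}$, and so $\|v_0\|\le\|t(\theta)\|+4\Lambda\delta$. Thus $\|v_k\|\le2^{-k}(\|t(\theta)\|+4\Lambda\delta)$ for all $k\ge0$. Outside the exceptional event,
\[
\frac{\langle\eps,t(\theta)\rangle}{\|t(\theta)\|+4\Lambda\delta}\le\sum_k2^{-k}\sqrt{2\lambda_k}\le2\sqrt2\,\big\{H(\delta)+\sqrt{s+1}\big\}\le4\sqrt\Gamma.
\]
The middle step uses \eqref{eq:entropy} and Jensen's inequality $\sum_{k\ge0}2^{-k-1}\sqrt{k+s}\le\sqrt{1+s}$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:dev}]
Let $Z_1',\ldots,Z_m'$ be an independent copy of the sample. With $h$ still chosen from the first sample alone, define
\[
T:=\sum_{i=1}^m\big\{h(Z_i')-h^2(Z_i')-h(Z_i)\big\},\qquad\nu:=mPh^2.
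\]
Given the first sample, $T$ has mean $\sum_i\{Ph-h(Z_i)\}-\nu$, and its variance is at most $4\nu$ because $|h-h^2|\le2|h|$. By Chebyshev's inequality, $T$ falls more than $\nu+2$ below this mean with conditional probability at most $4\nu/(\nu+2)^2\le1/2$. So whenever \eqref{eq:dev} fails, $T>r$ with conditional probability at least $1/2$. It therefore suffices to show that $\Pr(T>r)\le e^{-s}$.

The map $g(p):=p-p^2/2$ is $2$-Lipschitz on $[-1,1]$. For $p,q$ in this interval it follows that $\{g(q)-g(p)\}^2\le8(p^2+q^2)$, and so
\begin{equation}\label{eq:key}
q-q^2-p=g(q)-g(p)-\frac{p^2+q^2}{2}\le g(q)-g(p)-\frac{\{g(q)-g(p)\}^2}{16}.
\end{equation}
Fix both samples and define $t(\theta)\in\mathbb R^m$ by $t_i(\theta):=g(h_\theta(Z_i'))-g(h_\theta(Z_i))$. For a sign vector $\eps$, exchange $Z_i$ with $Z_i'$ whenever $\eps_i=-1$, and let $\theta_\eps$ and $T_\eps$ be the values of $\hat\theta$ and $T$ computed from the exchanged samples. An exchange reverses the sign of $t_i$, so \eqref{eq:key} gives
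\[
T_\eps\le\langle\eps,t(\theta_\eps)\rangle-\|t(\theta_\eps)\|^2/16.
\]

Let $Q$ be the average of the $2m$ measures $Q_{Z_i},Q_{Z_i'}$. Since $g$ is $2$-Lipschitz,
\[
\|t(\theta)-t(\theta')\|^2\le8\sum_{i=1}^m\big\{(h_\theta-h_{\theta'})^2(Z_i)+(h_\theta-h_{\theta'})^2(Z_i')\big\}\le16c^2m\,\|f_\theta-f_{\theta'}\|_{L^2(Q)}^2.
\]
Apply Lem.~\ref{lem:chain} with $\Lambda=4c\sqrt m$ and the finite set $\Theta_0=\{\theta_\eps:\eps\in\{-1,1\}^m\}$. For all but a fraction at most $e^{-s}$ of the sign vectors,
\[
T_\eps\le\max_{\tau\ge0}\big(4\sqrt\Gamma\,\tau-\tau^2/16\big)+16\Lambda\delta\sqrt\Gamma\le64\Gamma+\big(16\Gamma+4\Lambda^2\delta^2\big)=r.
\]
Now let the samples be random again. Each $T_\eps$ has the same law as $T$, and so
\[
\Pr(T>r)=E\big[2^{-m}\#\{\eps:T_\eps>r\}\big]\le e^{-s}.\qedhere
\]
\end{proof}

\section{Formal statement of the generalization bound}\label{app:formal}

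For $j\in\{1,2\}$, write $d_j:=d_\Psi(\psi_n^j,\Psi_P)$ and
\[
\kappa_j:=1+\big\|(\alpha_n^j)^2/\alpha_P\big\|_{L^\infty(P_X)},\qquad V_j:=\kappa_j(C_5+C_7d_j^2),\qquad M_j:=\max\{1,\,4C_4C_8,\,80V_j\}.
\]
These depend on the data only through $\mathcal Z_n^j$. Also let $M:=M_1\vee M_2$ and
\[
B^2:=C_7\max_j\|\alpha_n^j-\alpha_P\|_{L^2(P_X)}^2\,d_j^2.
\]

\begin{theorem}[Formal statement of Thm.~\ref{thm:informal}]\label{thm:formal}
Assume C3--C8 and that $\theta_n$ minimizes $R_n$ over $\uT$. For any $\delta,s>0$, w.p.\ at least $1-e^{-s}$,
\begin{equation}\label{eq:main}
\G(\theta_n)\le3\inf_{\theta\in\uT}\G(\theta)+512C_8^2\delta^2+320M\,\frac{H^2(\delta)+s+3}{n}+4B^2.
\end{equation}
\end{theorem}

To obtain Thm.~\ref{thm:informal}, take $\delta=\delta_n$. Then $1/n\le H^2(\delta_n)/n\le\delta_n^2$, and $M$ is bounded because $V_j\le(1+C_8^2)(C_5+C_7\bar d^2)$.

LF's formal statement is expressed through two other quantities. The first is
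\begin{align*}
K_0:=2\max_j\min\Big\{&C_5C_8\|\alpha_n^j/\alpha_P\|_{L^\infty(P_X)}+C_7(1+C_8)C_8d_j^2,\\
&\big(C_8+2\|\alpha_n^j-\alpha_P\|_{L^\infty(P_X)}^2\big)\big(C_5+C_7d_j^2\big)\Big\}.
\end{align*}
The second is the unspecified universal constant $K$ of their maximal inequality, Lem.~S1. For one observation and a class consisting of one fair random sign, with envelope and radius both equal to $1$, that inequality reads $1\le2K$. The next result therefore covers every admissible value of $K$.

\begin{corollary}[LF's Thm.~S1]\label{cor:LF}
Assume the conditions of Thm.~\ref{thm:formal}. Let $K\ge1/2$, let $n'$ be the size of either fold, and let $\delta_n>0$ satisfy
\begin{equation}\label{eq:radius}
8KC_8\,J\Big(\frac{\delta_n}{8C_8}\Big)\bigg[1+\frac{16C_4C_8^2}{\delta_n^2\sqrt{n'}}\,J\Big(\frac{\delta_n}{8C_8}\Big)\bigg]\le\lfloor n/2\rfloor^{1/2}\delta_n^2.
\end{equation}
For any $s>0$, w.p.\ at least $1-e^{-s}$,
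\[
\G(\theta_n)\le4\inf_{\theta\in\uT}\G(\theta)+K_1\delta_n^2+K_2\frac{s+2}{n}+13B^2,
\]
where $K_1:=1350(1\vee135K_0)$ and $K_2:=2700[C_4C_8+(1\vee135K_0)]$.
\end{corollary}

\section{Proofs of the generalization bounds (Thm.~\ref{thm:formal} and Cor.~\ref{cor:LF})}\label{app:proofs}

Define the centered debiased loss
\[
L_\theta^j(z):=w^j(z)f_\theta(y)+\{1-w^j(z)\}\int f_\theta(\psi_n^j(u|x))\,\Pi(du).
\]
Part (i) below is the classical double robustness calculation \citep{RRZ}, which also appears as Lem.~S5. Expectations in the lemma and its proof hold the nuisance estimates fixed.

\begin{lemma}[Bias, second moment, and increments of the debiased loss]\label{lem:loss}
Assume C3--C8 and fix $j$. Let $Q_z$ be the equal mixture of the point mass at $y$ and the law of $\psi_n^j(U|x)$, $U\sim\Pi$. For all $\theta,\theta'\in\uT$ and all $z$,
\begin{enumerate}[label=(\roman*)]
\item $|PL_\theta^j-\G(\theta)|\le\G(\theta)/4+B^2$;
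\item $P(L_\theta^j)^2\le5V_j\,\G(\theta)$;
\item $|L_\theta^j(z)|\le2C_4C_8$ and $|L_\theta^j(z)-L_{\theta'}^j(z)|\le2C_8\|f_\theta-f_{\theta'}\|_{L^2(Q_z)}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lem.~\ref{lem:loss}]
Abbreviate $w:=w^j(Z)$, $\alpha:=\alpha_n^j$, and $G:=\G(\theta)$. Let
\[
\mu(x):=E[f_\theta(Y)\mid A=a^\star,X=x],\qquad\Delta(x):=\int f_\theta(\psi_n^j(u|x))\,\Pi(du)-\mu(x).
\]
By \eqref{eq:ident}, Jensen's inequality, C5, and C7, we have $P_X\mu=G$, $P_X\mu^2\le\PP f_\theta^2\le C_5G$, and $P_X\Delta^2\le C_7d_j^2G$. Moreover,
\begin{equation}\label{eq:decomp}
L_\theta^j(Z)=wf_\theta(Y)+(1-w)\mu(X)+(1-w)\Delta(X).
\end{equation}

(i) The conditional mean of \eqref{eq:decomp} given $X$ is $\mu+(1-\alpha/\alpha_P)\Delta$. Since $|1-\alpha/\alpha_P|\le|\alpha-\alpha_P|$, Cauchy--Schwarz gives $|PL_\theta^j-G|\le\sqrt{B^2G}\le G/4+B^2$.

(ii) We have $E[w^2\mid X]=\alpha^2/\alpha_P$ and $(1-w)^2\le1+w^2$, so $E[(1-w)^2\mid X]\le\kappa_j$. Also $E[w^2f_\theta^2(Y)\mid X]=(\alpha^2/\alpha_P)\,E[f_\theta^2(Y)\mid A=a^\star,X]$, whose mean is at most $\kappa_j\PP f_\theta^2$. The triangle inequality in \eqref{eq:decomp} and then Cauchy--Schwarz give
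\[
\|L_\theta^j\|_{L^2(P)}\le\sqrt{\kappa_jG}\,\big(2\sqrt{C_5}+\sqrt{C_7}\,d_j\big)\le\sqrt{5V_jG}.
\]

(iii) Both $|w^j|$ and $|1-w^j|$ are at most $C_8$. Hence $|L_\theta^j(z)|\le2C_8\,Q_z|f_\theta|$ and $|L_\theta^j(z)-L_{\theta'}^j(z)|\le2C_8\,Q_z|f_\theta-f_{\theta'}|$. Apply C4 to the first bound and Jensen's inequality to the second.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:formal}]
Fix a nonrandom $\ut\in\uT$ and let $\Sigma:=\G(\theta_n)+\G(\ut)$. Fix $j$ and condition on $\mathcal Z_n^j$. Then $L^j$ and $M_j$ are nonrandom, while $\theta_n$ is a function of the $m_j$ independent observations in $\mathcal Z_n^{3-j}$. Set $h_\theta:=(L_\theta^j-L_{\ut}^j)/M_j$. By Lem.~\ref{lem:loss}(iii), these functions meet the requirements of Lem.~\ref{lem:dev} with $c=2C_8/M_j$. By parts (i) and (ii),
\[
M_jPh_{\theta_n}\ge\G(\theta_n)-\G(\ut)-\frac\Sigma4-2B^2,\qquad2M_jPh_{\theta_n}^2\le\frac{20V_j\Sigma}{M_j}\le\frac\Sigma4.
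\]
Apply Lem.~\ref{lem:dev} with $s+\log4$ in place of $s$, multiply \eqref{eq:dev} by $M_j\in[1,M]$, and insert these two bounds. Because $80(1+\log4)+2\le240$, we find that, w.p.\ at least $1-e^{-s}/2$,
\begin{align*}
m_j\Big\{\G(\theta_n)-\G(\ut)-\frac\Sigma2-2B^2\Big\}
&\le\sum_{z\in\mathcal Z_n^{3-j}}\big(L_{\theta_n}^j-L_{\ut}^j\big)(z)\\
&\quad+256C_8^2m_j\delta^2+80M\{H^2(\delta)+s+3\}.
\end{align*}
The same probability bound holds unconditionally, so w.p.\ at least $1-e^{-s}$ the display is true for both $j$. Add the two inequalities. The sums over $z$ combine to $n\{R_n(\theta_n)-R_n(\ut)\}\le0$. Multiplying by $2/n$ gives \eqref{eq:main} with $\G(\ut)$ in place of the infimum.

Finally, let $\G(\ut)$ decrease to the infimum along a sequence. The events on which the resulting bounds fail increase to the event on which \eqref{eq:main} fails, so that event also has probability at most $e^{-s}$.
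\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:LF}]
Only a comparison of constants is needed. Write $\alpha:=\alpha_n^j$ and $\|\cdot\|_\infty$ for the $L^\infty(P_X)$ norm. By C8,
\[
\kappa_j\le2C_8\|\alpha/\alpha_P\|_\infty,\qquad\kappa_j\le(1+C_8)C_8,\qquad\kappa_j\le2C_8+\|\alpha-\alpha_P\|_\infty^2.
\]
The first bound uses $C_8\alpha/\alpha_P\ge1$, and the third uses $\alpha^2/\alpha_P=2\alpha-\alpha_P+(\alpha-\alpha_P)^2/\alpha_P$. Together they show that $V_j$ is at most twice each entry of the minimum in the definition of $K_0$. Hence $V_j\le K_0$.

Take $\delta:=\delta_n/(8C_8)$ and $H:=H(\delta)$. After division by $\delta_n$, \eqref{eq:radius} becomes
\[
KH+\frac{2KC_4C_8H^2}{\delta_n\sqrt{n'}}\le\lfloor n/2\rfloor^{1/2}\delta_n.
\]
As $K\ge1/2$ and $n'\lfloor n/2\rfloor\le n^2/4$, the two summands give $H^2/n\le2\delta_n^2$ and $4C_4C_8H^2/n\le2\delta_n^2$, respectively. Therefore $MH^2/n\le2(1\vee80K_0)\delta_n^2$. Using also $512C_8^2\delta^2=8\delta_n^2$ and $s+3\le\frac32(s+2)$, we deduce from \eqref{eq:main} that
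\[
\G(\theta_n)\le3\inf_{\theta\in\uT}\G(\theta)+648(1\vee80K_0)\delta_n^2+\big[1920C_4C_8+480(1\vee80K_0)\big]\frac{s+2}{n}+4B^2.
\]
Each coefficient is smaller than its counterpart in the corollary.
\end{proof}

\section{Reading of the bounded loss condition (C4)}\label{app:bounded}

This appendix is not used in the proofs. The bound in C4 may be allowed to fail on a fixed set that is null under $\PP$ and, almost surely, under the law of each imputed outcome $\psi_n^j(U|X)$. Indeed, setting $\ell$ to zero on that set does not increase $J$, and it almost surely leaves $R_n$, $\G$, C5, and the two instances of C7 that we use unchanged.

A bound in $L^\infty(\PP)$ alone is not enough. Let $X\sim\mathrm{Bernoulli}(1/(4n^2))$, let $A=a^\star$ w.p.\ $1/2$ independently of $X$, and let $Y=0$, with $\mathcal Y=\{0,1\}$. Take $\Theta=\uT=\{\theta_0,\theta_1\}$ with $\ell(\theta_0,y)=0$ and $\ell(\theta_1,y)=1+2ny$. Use the nuisances $\alpha_n^j=\alpha_P=2$ and $\psi_n^j(u|x)=x$, and define
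\[
d_\Psi^2(\psi,\Psi_P):=4n^2\int\Big\{\int\psi(u|x)\,\Pi(du)\Big\}^2P_X(dx).
\]
With C4 read in $L^\infty(\PP)$, all the conditions hold with $C_4=C_5=C_7=1$ and $C_8=2$. Moreover $d_j=1$, $B=0$, and $H^2(\delta)\le1+\log2$. At $s=\log(32n)$, the bound in Cor.~\ref{cor:LF} would thus be $O(n^{-1}\log n)$.

However, w.p.\ at least $1/(16n)=2e^{-s}$, exactly one observation has $X=1$ and that observation is treated. On this event $R_n(\theta_1)=-1<0=R_n(\theta_0)$, so $\G(\theta_n)=1$. For large $n$ this contradicts the bound.

\end{document}
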